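# Sparse Factor Models in Short and Long Panels: The Depth of a Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately zeros at unknown positions pin down each factor and each loading vector in a panel of $n$ units and $T$ periods. We assume a fixed number $r$ of factors that are nondegenerate throughout the sample, $T\ge 2r^2$, i.i.d. units, and martingale-difference errors with finite moments. Each zero pattern that occurs has non-negligible probability, and the nonzero loadings have bounded support and density. The answer depends on one number $d$, the *depth*, which is read off from the sets of factors that occur together. If $d=\infty$, the factor or loading vector is point identified with $T$ fixed, and linear algebra separates it from the others at the optimal rate $(nT)^{-1/2}$. If $1\le d<\infty$, its worst-case identified set has exact order $T^{-(1+d)}$, and the minimax rate is $(nT)^{-1/2}+T^{-(1+d)/2}$ up to a power of $\log n$. If $d=0$, identification fails for every $T$.

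JEL codes: C23, C38, C55

KEYWORDS: identification, factor models, sparsity, short panels, minimax rates

## 1 Introduction

A factor model determines a space of factors, while economic interpretation requires the factors one at a time. Freyaldenhoven (2025) shows that zeros in the loading matrix can close this gap, and estimates suitably sparse loading vectors at rate $n^{-1/4}$. That paper leaves open how to tell which loading vectors are identified (its Remark 6), and when the factors themselves are. It also starts from a $\sqrt n$-consistent estimate of every loading up to rotation, which calls for a panel about as long as it is wide. Panels of firms or households are far shorter, and in them no single zero can be detected.

We characterize what sparsity delivers for every family of zero patterns and every $T\ge 2r^2$, under Assumptions 1–3 below. Each factor and each loading vector has a depth $d\in\{0,1,\dots,r-1,\infty\}$. Measuring error by the extent to which an estimate mixes in the other factors, we obtain the following classification.

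| Depth | Worst-case identified set | Minimax error |
|---|---|---|
| $d=\infty$ | a point | $(nT)^{-1/2}$ |
| $1\le d<\infty$ | order $T^{-(1+d)}$ | $(nT)^{-1/2}+T^{-(1+d)/2}$, up to a power of $\log n$ |
| $d=0$ | order $1$ | order $1$ |

The rate $(nT)^{-1/2}$ could not be improved even if the loadings were observed. Up to logarithms, a factor of finite positive depth attains it exactly when $T\gtrsim n^{1/d}$. At infinite depth a fixed number of periods suffices, with no lower bound on the nonzero loadings and no numerical search.

The procedures also reveal what is identified. With $T$ fixed we consistently list the objects of infinite depth, and with $T\to\infty$ we recover all depths. A factor and its loading vector can have opposite status. With one global factor and several regional ones, the regional *loadings* and the global *factor* are point identified, while the global loadings and the regional factors are not.

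Among rotation methods, the closest results are those of Liu et al. (2023) on $\ell_p$ criteria and Cui et al. (2026) on oracle inference. Both rotate a consistent estimate of the loadings. The latter also needs a minimum nonzero loading and units that load on a single factor. Bonhomme and Robin (2009) and Rohe and Zeng (2023) rely on independent, non-Gaussian components. We allow dependence among a unit's loadings.

The boundary between $d=0$ and $d\ge1$ is the familiar question of nested supports, which already arises without noise (Freyaldenhoven 2025; see also Lachapelle and Lacoste-Julien 2022). To our knowledge, the finer classification and its rates are new.

Several of our tools have a history:

- Describing sparsity by a vanishing polynomial goes back to Thurstone (1935) and underlies generalized principal components (Vidal et al. 2005). Kukush et al. (2004) and González-Sanz et al. (2025) estimate such polynomials by correcting moments for Gaussian noise.
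- Using other measurements as instruments follows Madansky (1964) and Hausman et al. (1991).
- Undoing a linear change of variables through a Lie algebra is an idea from Kayal (2012).
- The moment arguments are related to Cai and Low (2011), Tian et al. (2017), and Kotekal and Gao (2024).

Section 2 sets up the model, and Section 3 gives intuition and defines depth. Section 4 treats identification and Section 5 estimation. Section 6 proves the lower bounds for estimation.

## 2 Preliminaries

We observe
$$X_i=F\lambda_i+\varepsilon_i\in\mathbb R^T,\qquad i=1,\dots,n. \tag{1}$$
The nonrandom $T\times r$ matrix $F$ has rows $F_t'$ and columns $F_{\bullet k}$. The number $r\ge2$ is fixed and known.

The *pattern* of a unit is $\operatorname{supp}\lambda_i\subseteq\{1,\dots,r\}$. Let $\mathcal S$ be the family of patterns with positive probability, and suppose every factor belongs to one of them. A pattern is *maximal* if no other member of $\mathcal S$ contains it. The researcher knows neither $\mathcal S$ nor the pattern of any unit.

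We write $e_k$ for the coordinate vectors, $V_S=\operatorname{span}\{e_k:k\in S\}$, and $x_S$ for a subvector. Throughout, $T\ge2r^2$. The periods are cut into $L=2r$ consecutive blocks whose lengths differ by at most one, and a superscript $(b)$ selects block $b$.

**Assumption 1.** *(a) $\|F_t\|\le C$, and $F^{(b)\prime}F^{(b)}/T\succeq I/C$ for each block. (b) Any $r$ consecutive rows of $F$ are linearly independent.*

**Assumption 2.** *The pairs $(\lambda_i,\varepsilon_i)$ are i.i.d. The errors have finite moments of all orders, and*
$$\mathbb E[\varepsilon_{it}\mid\lambda_i,\varepsilon_{i1},\dots,\varepsilon_{i,t-1}]=0,\qquad \mathbb E[|\varepsilon_{it}|^{4r}\mid\lambda_i]\le C.$$

The error distribution may depend on the loadings and on the period. Binary and count outcomes are therefore included.

**Assumption 3.** *$\|\lambda_i\|\le C$, and each $S\in\mathcal S$ has probability at least $1/C$. Given a nonempty pattern $S$, the vector $\lambda_{iS}$ has a Lebesgue density bounded by $C$.*

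The density bound rules out accidental collinearity among nonzero loadings. At infinite depth a weaker condition suffices. Let $\mathcal P$ be the space of homogeneous polynomials of degree $r$ on $\mathbb R^r$, with the monomials as an orthonormal basis.

**Assumption 3′.** *$\|\lambda_i\|\le C$. For each maximal pattern $S$ and each $p\in\mathcal P$ involving only the variables in $S$,*
$$\mathbb E[p(\lambda_i)^2\,\mathbf 1\{\operatorname{supp}\lambda_i=S\}]\ge\|p\|^2/C.$$

This allows a large share of the nonzero loadings to be arbitrarily small. Assumption 3 implies it with a larger constant, because the volume of $\{\|x\|\le C:|p(x)|\le s\}$ tends to zero with $s$, uniformly over $\|p\|=1$. Applying it to $p(x)=(\beta_S'x_S)^r$ shows that $\Sigma=\mathbb E\lambda_i\lambda_i'$ has eigenvalues bounded away from zero.

The symbols $\lesssim$, $\asymp$ and $c$ involve positive constants that depend only on $r$ and $C$. We take $C$ large enough, depending on $r$, to admit the examples in our lower bounds. All probability statements are uniform over $T$ and over the models allowed. We often drop the index $i$. Assumption 3 gives
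$$\text{given }\operatorname{supp}\lambda=S,\quad \beta'\lambda\text{ has density }\lesssim1/\|\beta_S\|. \tag{2}$$

When $T$ is fixed, no individual loading can be estimated consistently. Recovering the $k$th loading vector means finding weights $a\in\mathbb R^T$ such that $a'X_i=(F'a)'\lambda_i+a'\varepsilon_i$ measures $\lambda_{ik}$ alone. We therefore define the *contamination* of weights $a$, and of an estimated factor $f\in\mathbb R^T$, by
$$\operatorname{err}^\Lambda_k(a)=\sin\angle(F'a,e_k),\qquad \operatorname{err}^F_k(f)=\sin\angle\big((F'F)^{-1}F'f,\,e_k\big).$$
Both are free of scale and sign. We set them to one if the first argument of the angle is zero.

## 3 Intuition

### 3.1 Two Factors

Suppose every unit responds to only one of two factors, and that we can measure $y=H\lambda$ with noise, for an unknown $H$. Since $\lambda_1\lambda_2=0$, some quadratic form $p$ satisfies $\mathbb Ep(y)^2=0$. Its two linear factors are the desired loadings. The quantity $\mathbb Ep(y)^2$ is a fourth moment, and multiplying measurements from four different blocks estimates it without bias. No unit ever has to be classified.

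Now let some units respond to both factors. No polynomial vanishes any longer, and the axes must be located against a continuous background. If loadings can be resolved to accuracy $h$, a share of order $h$ of the background lies within $h$ of an axis. These units can shift its apparent position by $h^2$.

With more factors, a background unit may need $d$ of its loadings to be small at once in order to interfere. The share is then $h^d$ and the shift $h^{1+d}$. The resolution turns out to be $1/T$ in the population, and roughly $T^{-1/2}$ when $n$ is polynomial in $T$.

### 3.2 More Than Two Factors

**Definition 1.** *For $S\in\mathcal S$ and factors $k,l$, let*
$$d(S,l)=\min\{|S'\setminus S|:S'\in\mathcal S,\ S'\supseteq S\cup\{l\}\},\qquad d_{kl}=\max_{S\in\mathcal S:\,k\in S}d(S,l),$$
*with $\min\emptyset=\infty$. The depths of loading vector $l$ and of factor $k$ are*
$$d^\Lambda_l=\min_{k\ne l}d_{kl},\qquad d^F_k=\min_{l\ne k}d_{kl}.$$

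Thus $d_{kl}=0$ when every unit affected by $k$ is also affected by $l$. We have $d_{kl}=\infty$ exactly when some maximal pattern contains $k$ but not $l$. Finite depths are at most $r-1$, and we write $\bar d=\min(d,r-1)$. Enlarging a pattern in two steps gives
$$d_{kl}\le d_{kj}+d_{jl},\qquad d(S,l)\le|S'\setminus S|+d(S',l)\quad\text{for }S\subseteq S'. \tag{3}$$

| Patterns | Loading depths | Factor depths |
|---|---|---|
| Two overlapping factors: $\{1\},\{2\},\{1,2\}$ | all $1$ | all $1$ |
| Specialists and conglomerates: $\{1\},\dots,\{r\},\{1,\dots,r\}$ | all $r-1$ | all $r-1$ |
| Two industries in two countries: $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ | all $\infty$ | all $\infty$ |
| Global and regional, $r\ge3$: $\{1,2\},\dots,\{1,r\}$ | $0,\infty,\dots,\infty$ | $\infty,0,\dots,0$ |

The first row is the pattern family of the stylized example in Freyaldenhoven (2025).

## 4 The Identified Set

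A *structure* consists of $F$ and a law for $(\lambda,\varepsilon)$. Two structures are *equivalent* if they imply the same law for $X_i$. We mark the second with tildes.

**Lemma 1.** *If two equivalent structures satisfy Assumptions 1, 2 and 3′, then $F=\tilde FG$ with $\|G\|,\|G^{-1}\|\lesssim1$. The moments of $G\lambda$ and $\tilde\lambda$ agree up to order $\lfloor T/r\rfloor$.*

*Proof.* A product of errors from distinct periods has mean zero given $\lambda$, as we see by conditioning on the past of the latest one. Hence $\mathbb E\prod_jX_{t_j}=\mathbb E\prod_jF_{t_j}'\lambda$ for distinct $t_j$.

In particular, $F^{(b)}\Sigma F^{(b')\prime}=\tilde F^{(b)}\tilde\Sigma\tilde F^{(b')\prime}$ for $b\ne b'$. These matrices have rank $r$, so $F^{(b)}=\tilde F^{(b)}G_b$ and $G_b\Sigma G_{b'}'=\tilde\Sigma$. Comparing two blocks with a third shows that all $G_b$ equal one matrix $G$. Assumption 1(a) bounds $G$ and its inverse.

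Finally, take $m\le\lfloor T/r\rfloor$ disjoint runs of $r$ periods. The expected tensor product of $X_i$ over these runs is the image of $\mathbb E(G\lambda)^{\otimes m}$, and also of $\mathbb E\tilde\lambda^{\otimes m}$, under one linear map. This map is invertible by Assumption 1(b). □

The second structure calls $(G\lambda)_j$ the $j$th loading and $FG^{-1}e_j$ the $j$th factor. Allowing for relabeling, the worst-case sizes of the identified sets are
$$\Delta^\Lambda_k=\sup\min_j\sin\angle(G'e_j,e_k),\qquad \Delta^F_k=\sup\min_j\sin\angle(G^{-1}e_j,e_k).$$
The supremum is over equivalent pairs satisfying Assumptions 1–3. The first has pattern family $\mathcal S$, and the second may have any family.

**Theorem 1.** *Let $(\Delta,d)$ be $(\Delta_k^\Lambda,d_k^\Lambda)$ or $(\Delta_k^F,d_k^F)$. For every $\mathcal S$ and every $T\ge2r^2$:*

*(a) if $d=\infty$, then $\Delta=0$;*

*(b) if $1\le d<\infty$, then $\Delta\asymp T^{-(1+d)}$;*

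*(c) if $d=0$, then $\Delta\asymp1$.*

*Part (a) also holds with Assumption 3′ in place of Assumption 3. The lower bounds hold even if $\mathcal S$ is known.*

The proof occupies the rest of this section.

### 4.1 Infinite Depth

For an $r\times r$ matrix $B$, define $D_B:\mathcal P\to\mathcal P$ by $D_Bp(x)=\nabla p(x)'Bx$. Let
$$\mathcal I=\{p\in\mathcal P:\mathbb Ep(\lambda)^2=0\},\qquad \mathcal B=\{B:D_B\mathcal I\subseteq\mathcal I\}.$$
Both spaces are determined by the moments of $\lambda$ of order $2r$. By the chain rule, replacing $\lambda$ with $H\lambda$ replaces $\mathcal B$ with $H\mathcal BH^{-1}$.

**Lemma 2.** *Under Assumption 3′:*

*(a) $\mathcal I$ is spanned by the monomials whose set of variables lies in no pattern, and $\mathbb Ep(\lambda)^2\ge\operatorname{dist}(p,\mathcal I)^2/C$.*

*(b) $\mathcal B=\{B:B_{lk}=0\text{ whenever }d_{kl}=\infty\}$.*

*(c) The common eigenvectors of $\mathcal B$ are the multiples of the $e_k$ with $d_k^F=\infty$. Those of the transposed matrices are the multiples of the $e_k$ with $d_k^\Lambda=\infty$.*

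*Proof.* (a) The listed monomials vanish almost surely. Every other monomial survives restriction to $V_S$ for some maximal $S$. Summing Assumption 3′ over maximal patterns gives both claims.

(b) The stated zeros say that $BV_S\subseteq V_S$ for every maximal $S$. A polynomial that vanishes on $V_S$ has zero derivative along $V_S$, so such a $B$ belongs to $\mathcal B$.

Conversely, let $B\in\mathcal B$, and let $S$ be maximal with $k\in S$ and $l\notin S$. Choose a monomial $q$ of degree $r-1$ whose set of variables is exactly $S$. By maximality, $x_lq\in\mathcal I$. On $V_S$ we have $D_B(x_lq)=(Bx)_l\,q$, and this must vanish. Hence $B_{lk}=0$.

(c) Since $\mathcal B$ contains all diagonal matrices, only coordinate directions can be common eigenvectors. Part (b) shows which ones are. □

*Proof of Theorem 1(a).* Since $\lfloor T/r\rfloor\ge2r$, Lemma 1 gives $\tilde{\mathcal B}=G\mathcal BG^{-1}$. If $d_k^F=\infty$, then $Ge_k$ is a common eigenvector of $\tilde{\mathcal B}$, and hence a multiple of some $e_j$. Transposing gives the claim for loadings. □

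### 4.2 Finite Depth: The Upper Bound

The next two lemmas serve both here and in Section 5. Let $h>0$ be smaller than a suitable constant, and let $\rho\in[0,1]$. For nonempty $S\in\mathcal S$ and $l\notin S$, set
$$t(S,l)=\rho+h^{1+\bar d(S,l)},\qquad \omega_S(x)=\Big(1+\frac{\|x_{S^c}\|}{h}\Big)^{-2r}\prod_{j\in S}\min(1,|x_j|)^{2r}. \tag{4}$$
The weight $\omega_S$ selects units that appear to have pattern $S$.

**Lemma 3.** *Let $\lambda$ satisfy Assumption 3, and let $x=\lambda+v$ with $\mathbb E[\|v\|^{4r}\mid\lambda]\le(C_1h)^{4r}$ for some $C_1\lesssim1$. Let $\zeta_S=\Omega_Sx_S$, where $0\le\Omega_S\lesssim\omega_S(x)$, and $\Omega_S\gtrsim\omega_S(x)$ whenever $\|x_{S^c}\|\le2C_1h$. Fix $l$, and let $S$ range over the nonempty patterns without $l$.*

*(a) $\mathbb E|\lambda_l|\|\zeta_S\|\lesssim h^{1+\bar d(S,l)}$.*

*(b) If $\|\beta\|\le Kh$ and $\|\mathbb E(\beta'\lambda)\zeta_S\|\le Kt(S,l)$ for all such $S$, then $\|\beta_S\|\lesssim Kt(S,l)$ for all such $S$.*

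*Proof.* Write $\mathbf 1_{S'}$ for the indicator of pattern $S'$. The inequality
$$1+\|\lambda_{S^c}\|/h\le(1+\|x_{S^c}\|/h)(1+\|v\|/h)$$
and the moment bound on $v$ give $\mathbb E[\|\zeta_S\|\mid\lambda]\lesssim(1+\|\lambda_{S^c}\|/h)^{-2r}$. Integrating against the bounded density of $\lambda_{S'\setminus S}$ yields
$$\mathbb E\,\mathbf 1_{S'}\|\lambda_{S^c}\|^\alpha\|\zeta_S\|\lesssim h^{\alpha+|S'\setminus S|}\qquad(S'\supsetneq S,\ \alpha=0,1). \tag{5}$$
The integral converges because $\alpha+|S'\setminus S|\le r<2r$. If instead $S'\not\supseteq S$, then $|x_j|\le\|v\|$ for some $j\in S$, so
$$\mathbb E\,\mathbf 1_{S'}\|\zeta_S\|\lesssim h^{2r}. \tag{6}$$
Only patterns containing $l$ contribute to (a), which therefore follows from (5) and (6).

For (b), let $u$ be a unit vector in $V_S$. By (2), with probability at least $c$ the pattern is $S$, $|u'\lambda|\ge c$, and $\min_{j\in S}|\lambda_j|\ge c$. Given such a $\lambda$, with probability at least $1/2$ we have $\|v\|\le2C_1h$, and hence $\Omega_S\gtrsim1$. Thus
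$$\mathbb E\,\mathbf 1_S\,\Omega_S(u'\lambda)(u'x)=\mathbb E\,\mathbf 1_S\,\Omega_S(u'\lambda)^2+O(h)\gtrsim1.$$
It follows that $\|\mathbb E\,\mathbf 1_S(\beta'\lambda)\zeta_S\|\gtrsim\|\beta_S\|$.

It remains to show that every other pattern $S'$ contributes $\lesssim Kt(S,l)$ to $\mathbb E(\beta'\lambda)\zeta_S$. We use downward induction on $|S|$.

- If $S'\not\supseteq S$, this follows from (6).
- If $S'\supseteq S\cup\{l\}$, the contribution is $\lesssim Kh^{1+|S'\setminus S|}\le Kt(S,l)$ by (5).
- If $S'\supsetneq S$ and $l\notin S'$, it is $\lesssim\|\beta_{S'}\|h^{|S'\setminus S|}$. By induction and (3), this is $\lesssim Kt(S',l)h^{|S'\setminus S|}\le Kt(S,l)$. □

Call a matrix $A$ *aligned* if $\|A\|,\|A^{-1}\|\lesssim1$ and $|A_{lk}|\lesssim h$ whenever $d_{kl}\ge1$. Let $A^*$ be $A$ with those entries set to zero. For small $h$, the matrix $A^*$ has a bounded inverse and maps each $V_S$, $S\in\mathcal S$, onto itself. So $A^*\lambda$ almost surely has the same pattern as $\lambda$, and it satisfies Assumption 3 with a larger constant.

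**Lemma 4.** *Let $A$ be aligned and $\hat A=(I+E)A^*$. Suppose $\|E\|\le1/2$ and $\|E_{l,S}\|\lesssim t(S,l)$ for all nonempty patterns $S$ and all $l\notin S$. Then*
$$|\hat A_{lk}|+|(\hat A^{-1})_{lk}|\lesssim\rho+h^{1+\bar d_{kl}}\qquad\text{whenever }d_{kl}\ge1.$$

*Proof.* Choose $S\ni k$ with $d(S,l)=d_{kl}$. Since $A^*e_k\in V_S$ and $l\notin S$, we have $|\hat A_{lk}|\lesssim\|E_{l,S}\|$.

Put $\psi(0)=1$ and $\psi(d)=\rho+h^{1+\bar d}$ for $d\ge1$. Then $\psi(d)\psi(d')\lesssim\psi(d+d')$. By (3), the property $|M_{lk}|\lesssim\psi(d_{kl})$ for all $k,l$ is preserved under matrix products. By the Cayley–Hamilton theorem, $\hat A^{-1}$ is a polynomial in $\hat A$ of degree less than $r$ with bounded coefficients, so it has this property too. □

*Proof of the upper bound in Theorem 1(b).* Set $h=1/T$ and $\rho=0$. We may assume $T$ is large, since $\Delta\le1$.

*Step 1: the patterns agree.* By Jackson's theorem (Newman and Shapiro 1964), a 1-Lipschitz function on a fixed ball in $\mathbb R^r$ is uniformly within $O(1/m)$ of a polynomial of degree $m$. Lemma 1 and Kantorovich–Rubinstein duality therefore give a coupling with $\mathbb E\|G\lambda-\tilde\lambda\|\lesssim h$.

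Call $S\in\mathcal S$ and $\tilde S\in\tilde{\mathcal S}$ *matched* if they occur together with probability at least $2^{-r}/C$. Every pattern in either family has a match. By Markov's inequality, with probability at least $c$ a given matched pair occurs and $\|G\lambda-\tilde\lambda\|\lesssim h$. Then (2) gives
$$\|G_{j,S}\|\lesssim h\quad(j\notin\tilde S),\qquad \|(G^{-1})_{l,\tilde S}\|\lesssim h\quad(l\notin S).$$

Some term in the expansion of $\det G$ is bounded away from zero. We may therefore relabel the second structure so that $|G_{kk}|\ge c$ for all $k$. The first bound then forces $S\subseteq\tilde S$. Expanding $\det G^{-1}$ in the same way, the second forces $|\tilde S|\le|S|$. Hence $\tilde{\mathcal S}=\mathcal S$ and $G$ is aligned.

*Step 2: polynomial weights.* Write $G=(I+E)G^*$, $\lambda^\circ=G^*\lambda$, and $x=G\lambda=\lambda^\circ+E\lambda^\circ$. Then $\|E\|\lesssim h$ and $\|E\lambda^\circ\|\le C_1h$. Let the constant $R$ bound $\|x\|$ and $\|\tilde\lambda\|$.

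For odd $m$, the function $\kappa(s)=[\sin(m\arcsin s)/(ms)]^2$ is an even polynomial of degree $2m-2$. On $[0,1]$ it is at most $\min\{1,(ms)^{-2}\}$, and on $[0,1/m]$ it is at least $4/\pi^2$. Define the vector of polynomials
$$Z_S(x)=x_S\,\kappa(\|x_{S^c}\|/R)^r\prod_{j\in S}x_j^{2r}.$$
Choose $m\asymp T$ small enough that $2C_1h\le R/m$ and that $x_lZ_S(x)$ has degree at most $\lfloor T/r\rfloor$.

Lemma 3 now applies to $\lambda^\circ$ with $\zeta_S=Z_S(x)$, and to $\tilde\lambda$ with $\zeta_S=Z_S(\tilde\lambda)$. Let $\beta'$ be row $l$ of $E$. For $l\notin S$, Lemma 1 and two applications of Lemma 3(a) give
$$\mathbb E(\beta'\lambda^\circ)Z_S(x)=\mathbb E\tilde\lambda_lZ_S(\tilde\lambda)-\mathbb E\lambda_l^\circ Z_S(x)=O\big(h^{1+\bar d(S,l)}\big).$$
By Lemmas 3(b) and 4, the $(l,k)$ entries of $G$ and $G^{-1}$ are $\lesssim h^{1+\bar d_{kl}}$ whenever $d_{kl}\ge1$. Row $l$ of $G$ gives the bound on $\Delta_l^\Lambda$, and column $k$ of $G^{-1}$ gives the bound on $\Delta_k^F$. □

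### 4.3 Finite Depth: The Lower Bound

Let $\mu$ be the law that draws $S$ uniformly from $\mathcal S$ and then $\lambda_S$ uniformly from $[-1,1]^S$. For $k\ne l$, let $G_\theta=I+\theta e_le_k'$, and write $G_\theta\mu$ for the law of $G_\theta\lambda$.

**Lemma 5.** *Let $d=d_{kl}<\infty$, let $m\ge1$ be an integer, and let $0<s\le1/2$. Suppose $0\le\theta\le c(s/m)^{1+d}$, or merely $0\le\theta\le c$ if $d=0$. Then there is a law $\mu_\theta$ that satisfies Assumption 3 with family $\mathcal S$ and has the form*
$$\mu_\theta=G_\theta\mu+\int\nu_\lambda\,d\mu(\lambda).$$
*Each signed measure $\nu_\lambda$ has total variation at most $3$, is supported within distance $s\sqrt r$ of $\lambda$, and integrates every polynomial of degree at most $m$ to zero.*

*Proof.* Set $\nu_\lambda=0$ unless the pattern $S$ of $\lambda$ contains $k$ but not $l$. The shear $G_\theta$ preserves $V_S$ for every other pattern, which settles the case $d=0$.

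Let $U_j$ be the Chebyshev polynomials of the second kind, given by $U_j(\cos\phi)\sin\phi=\sin(j+1)\phi$. Define
$$\Phi(x,y)=\frac{2}{\pi s}\sum_{j=0}^mU_j(x/s)\,U_j(y/s)\sqrt{1-y^2/s^2}\ \mathbf 1\{|y|\le s\}.$$
Orthogonality gives $\int q(y)\Phi(x,y)\,dy=q(x)$ when $\deg q\le m$. For $|x|\le s/2$, the sine formula gives $|\Phi|\lesssim m/s$ and $|\partial_x\Phi|\lesssim(m/s)^2$.

For each $S$ with $k\in S$ and $l\notin S$, choose a pattern $S'\supseteq S\cup\{l\}$ with $|S'\setminus S|\le d$. For $y\in V_{S'\setminus S}$, put
$$\Psi_\lambda(y)=\big[\Phi(\theta\lambda_k,y_l)-\Phi(0,y_l)\big]\prod_{j\in S'\setminus(S\cup\{l\})}\Phi(0,y_j).$$
Then $|\Psi_\lambda|\lesssim\theta(m/s)^{1+d}$, which we make as small as needed by the choice of $c$. For polynomials of degree at most $m$,
$$\int q(\lambda+y)\Psi_\lambda(y)\,dy=q(G_\theta\lambda)-q(\lambda).$$
Let $\nu_\lambda$ be $\delta_\lambda-\delta_{G_\theta\lambda}$ plus the measure with density $\Psi_\lambda(y)$ at $\lambda+y$. It has the stated properties.

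The point masses move the sheared part of $G_\theta\mu$ back to $V_S$. The remainder slightly changes the density on $V_{S'}$, within the set where $|x_l|\le1/2$ and the other coordinates lie in $[-1,1]$. There $G_\theta\mu$ has density $2^{-|S'|}/|\mathcal S|$, so the new density is nonnegative and bounded. Since $\int\Psi_\lambda=0$, every pattern has probability $1/|\mathcal S|$ under $\mu_\theta$. □

*Proof of the lower bounds in Theorem 1.* Take a pair $(k,l)$ that attains the depth of loading vector $l$ or of factor $k$. Apply Lemma 5 with $m=T$, $s=1/2$, and the largest permitted $\theta$. Let the rows of $F$ cycle through $e_1',\dots,e_r'$, and compare $(F,\mu)$ with $(FG_\theta^{-1},\mu_\theta)$.

In both structures, let the outcomes be independent over time given the loadings, with values $\pm4$ and mean equal to the common component. Assumptions 1–3 hold. The probability of an outcome path $x$ in the first structure is
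$$\mathbb E\prod_{t=1}^T\tfrac12\big(1+x_tF_t'\lambda/16\big),$$
and similarly in the second. It depends only on moments up to order $T$, so the structures are equivalent. Finally, $G_\theta'e_l=e_l+\theta e_k$ and $G_\theta^{-1}e_k=e_k-\theta e_l$, and the other rows and columns are coordinate vectors. Hence $\Delta_l^\Lambda,\Delta_k^F\gtrsim\theta$. □

## 5 Estimation

From now on, $\rho=(nT)^{-1/2}$. We use the Weyl and Wedin bounds in the following form (Stewart and Sun 1990). Let a matrix with smallest nonzero singular value $\sigma$ be perturbed by $\eta\le\sigma/4$ in norm. Then its singular values move by at most $\eta$. The projections on the singular subspaces belonging to its zero and nonzero singular values move by $O(\eta/\sigma)$.

### 5.1 Block Summaries

Split the units into three parts of nearly equal size, and write $\mathbb E_j$ for the average over part $j$. For each block $b$, fix a block $b'\notin\{b,L\}$. Let $W_b$ be $\sqrt T$ times the leading $r$ left singular vectors of $\mathbb E_1X_i^{(b)}X_i^{(b')\prime}$, and set
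$$z_{ib}=W_b'X_i^{(b)}/T=H_b\lambda_i+u_{ib},\qquad H_b=W_b'F^{(b)}/T.$$
We express all blocks in the coordinates of the last one, with $H=H_L$:
$$R_b=(\mathbb E_2z_{iL}z_{ib'}')(\mathbb E_2z_{ib}z_{ib'}')^{-1},\qquad y_{ib}=R_bz_{ib},\qquad \hat F^{(b)}=(\mathbb E_2X_i^{(b)}z_{ib'}')(\mathbb E_2z_{iL}z_{ib'}')^{-1}.$$
For $w\in\mathbb R^r$, let $a(w)$ be the weights defined by $a(w)'X_i=L^{-1}\sum_bw'y_{ib}$.

**Lemma 6.** *Under Assumptions 1(a), 2 and 3′, we have $\|H_b\|,\|H_b^{-1}\|\lesssim1$ with probability tending to one as $n\to\infty$. Moreover:*

*(a) $R_bH_b=H+O_p(\rho)$, and so $F'a(w)=H'w+O_p(\rho)\|w\|$.*

*(b) $\mathbb E_3\,y_{i1}\otimes\dots\otimes y_{iL}=\mathbb E_3(H\lambda_i)^{\otimes L}+O_p(\rho)$.*

*(c) $(F'F)^{-1}F'\hat F=H^{-1}+O_p(\rho)$, and $\|\hat F-FH^{-1}\|/\sqrt T=O_p(n^{-1/2})$.*

*Proof.* The matrix defining $W_b$ has mean $F^{(b)}\Sigma F^{(b')\prime}$, whose $r$th singular value is $\gtrsim T$. Its sampling error has Frobenius norm $O_p(T/\sqrt n)$. Wedin's bound gives the claim about $H_b$.

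Condition on part 1. For the remaining units, the Burkholder and Minkowski inequalities give
$$\mathbb E[\|u_{ib}\|^{4r}\mid\lambda_i]\lesssim T^{-2r}. \tag{7}$$
Expand a tensor product of the $z_{ib}$ over distinct blocks. Each term containing some $u_{ib}$ has mean zero by Assumption 2, and second moment $O(1/T)$ by (7) and Hölder's inequality. Its average is therefore $O_p(\rho)$.

For two blocks this gives $\mathbb E_2z_{ib}z_{ib'}'=H_b\hat\Sigma H_{b'}'+O_p(\rho)$, where $\hat\Sigma=\mathbb E_2\lambda_i\lambda_i'$ has an inverse of order $O_p(1)$. The factor $\hat\Sigma H_{b'}'$ cancels in $R_b$, which proves (a). Using all $L$ blocks and applying (a) proves (b).

The same cancellation gives
$$\hat F^{(b)}=F^{(b)}\big(H^{-1}+O_p(\rho)\big)+(\mathbb E_2\varepsilon_i^{(b)}z_{ib'}')\,O_p(1).$$
The last average has centered entries of variance $O(1/n)$. After multiplication by $F^{(b)\prime}/T$ it is $O_p(\rho)$, because $F^{(b)\prime}\varepsilon_i^{(b)}/T$ also satisfies (7). This proves (c). □

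### 5.2 Infinite Depth

For $p\in\mathcal P$, let $p^\circ$ be the symmetric multilinear form with $p^\circ(x,\dots,x)=p(x)$. The *approximate null space* of a linear map is the span of its right singular vectors with singular value at most $n^{-1/4}$.

**Algorithm 1.**

1. *Form the matrix on $\mathcal P$ with entries $\hat M(p,q)=\mathbb E_3\,p^\circ(y_{i1},\dots,y_{ir})\,q^\circ(y_{i,r+1},\dots,y_{iL})$. Let $\hat P$ project on its approximate null space.*
2. *Let $\hat\Pi$ project on the approximate null space of the map $B\mapsto(I-\hat P)D_B\hat P$.*
3. *Draw an $r\times r$ matrix $\Gamma$ of independent standard normals, and put $\hat B=\hat\Pi\Gamma$. Keep each real unit eigenvector $u$ of $\hat B$, up to sign, such that $\|(I-uu')Bu\|\le n^{-1/4}\|B\|_F$ for all $B$ in the range of $\hat\Pi$. Report the factors $\hat Fu$.*
4. *Repeat step 3 with $\hat B$ and $B$ transposed. Report the weights $a(w)$ for the eigenvectors $w$ that are kept.*

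**Theorem 2.** *Suppose Assumptions 1(a), 2 and 3′ hold and $n\to\infty$, with $T\ge2r^2$ fixed or growing. With probability tending to one, Algorithm 1 reports exactly one estimate for each factor and each loading vector of infinite depth, and nothing else. Each estimate has contamination $O_p((nT)^{-1/2})$. The estimate $f$ of factor $k$ also satisfies $\sin\angle(f,F_{\bullet k})=O_p(n^{-1/2})$.*

*Proof.* Condition on part 1, so that $H$ is fixed in a compact set of invertible matrices. Let $P$ project on $\{p:p\circ H\in\mathcal I\}$, and let $M_n(p,q)=\mathbb E_3\,p(H\lambda_i)q(H\lambda_i)$.

The matrix $M_n$ annihilates the range of $P$ exactly. It is within $O_p(n^{-1/2})$ of its mean, so by Lemma 2(a) its other eigenvalues are $\gtrsim1$ with probability tending to one. Lemma 6(b) gives $\hat M=M_n+O_p(\rho)$, and hence $\hat P=P+O_p(\rho)$. In particular, sampling variation in the loadings does not enter the rate.

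The map $B\mapsto(I-P)D_BP$ is continuous in $H$, and its null space $H\mathcal BH^{-1}$ has constant dimension. By compactness, its nonzero singular values are $\gtrsim1$. So $\hat\Pi=\Pi+O_p(\rho)$, where $\Pi$ projects on $H\mathcal BH^{-1}$.

This space contains matrices with distinct eigenvalues. The discriminant of $\Pi\Gamma$ is therefore a nonzero polynomial in $\Gamma$, and the eigenvalues of $\Pi\Gamma$ are almost surely distinct. Their smallest gap is continuous in $(H,\Gamma)$, so by compactness its reciprocal is $O_p(1)$, uniformly in $H$.

Consequently, the angles between the eigenlines of $\Pi\Gamma$ are bounded away from zero in probability. Each eigenline is within $O_p(\rho)$ of exactly one eigenline of $\hat B$, and real simple eigenvalues stay real.

If $d_k^F=\infty$, then $He_k$ is a common eigenvector of $H\mathcal BH^{-1}$. The nearby eigenvector of $\hat B$ passes the test in step 3, because $\rho=o(n^{-1/4})$. Conversely, by compactness any vector that passes is within $o_p(1)$ of a common eigenvector. By Lemma 2(c) and the separation of the eigenlines, it is one of those already found.

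The transposed argument recovers the directions $(H')^{-1}e_k$ with $d_k^\Lambda=\infty$. Lemma 6(a) and (c) convert these bounds into the stated ones. □

**Remark 1.** Exact zeros are not essential. Suppose the bounded loadings differ from ones satisfying Assumption 3′ by $O(n^{-1/2})$ in mean norm. This parallels the approximate sparsity allowed by Freyaldenhoven (2025). Then $M_n$ changes by $O_p(n^{-1/2})$, and the same proof gives contamination $O_p(n^{-1/2})$.

### 5.3 Finite Depth

Now set $h=T^{-1/2}$ in (4). Let $C_0$ be a sufficiently large constant depending on $r$ and $C$.

**Algorithm 2.**

1. *Among matrices with $\|G\|,\|G^{-1}\|\le C_0$, let $G_0$ minimize $\mathbb E_2\,\#\{j:|(Gy_{iL})_j|>C_0h\}$.*
2. *Assign to each unit in part 3 the set $\{j:|(G_0y_{iL})_j|>\sqrt h\}$. Let $\hat{\mathcal S}$ collect the sets with frequency at least $1/(2C)$, and compute $t(S,l)$ from $\hat{\mathcal S}$.*
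3. *Put $x_i=G_0y_{i1}$ and $\hat N_S=\mathbb E_3\,\omega_S(x_i)\,y_{iL}x_{iS}'$. For each $l$, let $w_l$ minimize*
$$\frac{\|w-G_0'e_l\|^2}{h^2}+\sum_{S\in\hat{\mathcal S}:\ S\ne\emptyset,\ l\notin S}\frac{\|w'\hat N_S\|^2}{t(S,l)^2}.$$
4. *Let $\hat G$ have rows $w_l'$. Report the weights $a(w_l)$ and the columns of $\hat F\hat G^{-1}$.*

Step 1 is an approximate $\ell_0$-rotation. Step 3 refines it by weighted least squares, using the first block to construct instruments for the last.

**Theorem 3.** *Suppose Assumptions 1(a), 2 and 3 hold and $n,T\to\infty$ at any relative rate. After relabeling, $\hat{\mathcal S}=\mathcal S$ with probability tending to one, so all depths are recovered. Each factor and each loading vector of depth $d\ge1$ is estimated with contamination*
$$O_p\big((nT)^{-1/2}+T^{-(1+\bar d)/2}\big).$$

*Proof. Step 1: $G_0H$ is aligned.* Recall that $y_{iL}=H\lambda_i+u_{iL}$. Slabs form a Vapnik–Chervonenkis class, so given part 1 the first criterion is uniformly within $O_p(n^{-1/2})$ of its mean. At $G=H^{-1}$, this mean is at most $\mathbb E|\operatorname{supp}\lambda|+1/(4C)$, by (7) and the choice of $C_0$.

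For any feasible $G$, put $A=GH$ and order the rows so that $|A_{jj}|\ge c$. For real $s$ and $v$,
$$\mathbf 1\{|s+v|\le C_0h\}\lesssim(1+|s|/h)^{-2}(1+|v|/h)^2.$$
Together with (2) and (7), this gives a constant $C_2$ such that
$$\Pr\big(|(Gy_{iL})_j|\le C_0h\mid\operatorname{supp}\lambda_i=S\big)\le C_2h/\|A_{j,S}\|.$$
Each $j\in S$ is thus counted with probability $1-O(h)$. If $\|A_{j,S}\|\ge2C_2h$ for some $S$ and some $j\notin S$, the mean of the criterion is at least $\mathbb E|\operatorname{supp}\lambda|+1/(2C)-O(h)$. With probability tending to one, no such $G$ is a minimizer. From now on $A=G_0H$ is aligned.

*Step 2: the patterns.* Put $\lambda_i^\circ=A^*\lambda_i$, and condition on parts 1 and 2. By alignment, Lemma 6(a) and (7), both $G_0y_{iL}$ and $x_i$ have the form $\lambda_i^\circ+v_i$ required in Lemma 3. By (2) and Markov's inequality, a unit is assigned the wrong pattern with probability $O(\sqrt h)$. Hence $\hat{\mathcal S}=\mathcal S$ with probability tending to one.

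*Step 3: the refinement.* Let $\zeta_{iS}=\omega_S(x_i)x_{iS}$, and let $w_l^{*\prime}$ be row $l$ of $A^*H^{-1}$. Then
$$w_l^{*\prime}\hat N_S=\mathbb E_3\,\lambda_{il}^\circ\zeta_{iS}'+\mathbb E_3\,(w_l^{*\prime}u_{iL})\zeta_{iS}'.$$
For $l\notin S$, the first term is $O_p(h^{1+\bar d(S,l)})$ by Lemma 3(a). The second has mean zero, because $\zeta_{iS}$ uses only the first block, and it is $O_p(\rho)$ by (7).

The objective is therefore $O_p(1)$ at $w_l^*$, and hence also at $w_l$. It follows that
$$\|w_l-w_l^*\|=O_p(h),\qquad \|(w_l-w_l^*)'\hat N_S\|=O_p(t(S,l)).$$
The matrix $\hat N_S$ is within $O_p(n^{-1/2})$ of its mean $H(A^*)^{-1}\mathbb E\lambda^\circ\zeta_S'$. Replacing it by this mean costs $O_p(hn^{-1/2})=O_p(\rho)$.

Lemma 3(b) thus applies, with $K=O_p(1)$, to $\beta'=(w_l-w_l^*)'H(A^*)^{-1}$. This vector is row $l$ of $E$ in the representation $\hat GH=(I+E)A^*$. Lemma 4 now bounds the entries of $\hat GH$ and of its inverse. By Lemma 6, up to $O_p(\rho)$, the rows of $\hat GH$ determine the contamination of the weights, and the columns of $(\hat GH)^{-1}$ determine that of the factors. □

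## 6 How Long Must the Panel Be?

Because labels are arbitrary, we let a procedure report a list of up to $r$ candidates and judge it by the best one. The following bounds hold even with known Gaussian errors.

**Theorem 4.** *Fix $\mathcal S$ and a factor or loading vector of depth $d$. Let $n$ exceed a constant and let $T\ge2r^2$. For every procedure, including one that knows $\mathcal S$, there is a structure with family $\mathcal S$ that satisfies Assumptions 1–3, has i.i.d. $N(0,1)$ errors independent of the loadings, and has the following property. With probability at least $1/4$, every candidate has contamination at least $c$ times*
$$\begin{cases}(nT)^{-1/2},&d=\infty,\\ (nT)^{-1/2}+(T\log n+\log^2n)^{-(1+d)/2},&1\le d<\infty,\\ 1,&d=0.\end{cases}$$

*Proof.* Take $(k,l)$, $F$ and $\mu$ as in Section 4.3, and let $P_0$ be the law of the sample under $(F,\mu)$. For $j=1,\dots,2r$, put $\theta_j=j\theta/(2r)$. Let $P_j$ be the law of the sample with factors $FG_{\theta_j}^{-1}$ and a loading distribution specified below.

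Under $P_j$, the contamination of weights $a$ is comparable to $\sin\angle(F'a,e_l+\theta_je_k)$. That of a factor estimate $f$ is comparable to $\sin\angle((F'F)^{-1}F'f,e_k-\theta_je_l)$. A candidate can therefore have contamination below $c\theta$ for at most one $j$, and a list can succeed for at most $r$ of the $2r$ values.

For some $j$, success thus has $P_0$-probability at most $1/2$. The lower bound $c\theta$ follows once every $P_j$ is within $1/4$ of $P_0$ in total variation.

First keep the loading law $\mu$. The Kullback–Leibler divergence is at most
$$\tfrac n2\,\mathbb E\|F(G_{\theta_j}^{-1}-I)\lambda\|^2\lesssim nT\theta^2,$$
even if the loadings are observed. Pinsker's inequality permits $\theta\asymp(nT)^{-1/2}$.

If $d<\infty$, use instead the laws $\mu_{\theta_j}$ of Lemma 5. For $d=0$ this gives $P_j=P_0$ with $\theta=c$. For $d\ge1$, take $m=\lceil2\log_2n\rceil$ and $s=\min\{1/2,c\sqrt{m/T}\}$.

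On the support of $\nu_\lambda$, the shift $\eta(x)=FG_{\theta_j}^{-1}(x-\lambda)$ then satisfies $\|\eta\|^2\le m/16$. Let $\varphi$ be the standard normal density on $\mathbb R^T$. The Cauchy–Schwarz inequality and the vanishing moments of $\nu_\lambda$ give
$$\Big(\int\Big|\int\varphi(z-\eta(x))\,d\nu_\lambda(x)\Big|\,dz\Big)^2\le\iint e^{\eta(x)'\eta(\tilde x)}\,d\nu_\lambda(x)\,d\nu_\lambda(\tilde x)\le9\sum_{q>m}\frac{(m/16)^q}{q!}\lesssim4^{-m}.$$
The total variation distance is therefore $O(n^{-2})$ for one unit and $O(1/n)$ for the sample. Lemma 5 permits
$$\theta\asymp(s/m)^{1+d}\asymp(T\log n+\log^2n)^{-(1+d)/2}.$$
Taking the larger of the two values of $\theta$ completes the proof. □

**Corollary 1.** *Under Assumptions 1–3, with $n\to\infty$ and $T\ge2r^2$:*

*(a) At infinite depth, the minimax rate of contamination is $(nT)^{-1/2}$.*

*(b) At depth $1\le d<\infty$, it is $(nT)^{-1/2}+T^{-(1+d)/2}$, up to a factor of order at most $(\log n)^{1+d}$. The rate $(nT)^{-1/2}$ is attainable if $n=O(T^d)$. It is not attainable if $n/[T^d(\log n)^{2+2d}]\to\infty$.*

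*(c) With $T$ fixed, a factor or loading vector can be recovered uniformly at a rate polynomial in $n$ if and only if its depth is infinite.*

*Proof.* Combine Theorems 2–4. For bounded $T$, the upper bound in (b) is trivial because contamination is at most one. □

## 7 Conclusion

Under our assumptions, the sets of factors that occur together determine what sparsity can identify and how many periods it needs. Objects of infinite depth can be recovered from a short panel, and the data reveal which they are. Objects of finite positive depth $d$ need about $n^{1/d}$ periods to reach the same rate.

Three limitations remain. Independent units and martingale-difference errors are more restrictive than the weak dependence allowed by principal components in long panels. A logarithmic gap separates the estimation bounds at finite depth. Finally, our guarantees are for fixed $r$: the matrices in Algorithm 1 grow exponentially in $r$, and Algorithm 2 begins with a global search and uses the constant $C$.
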